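\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newcommand{\R}{{\bf R}}
\newcommand{\dto}{\stackrel{d}{\rightarrow}}
\newcommand{\deq}{\stackrel{d}{=}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\law}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Necessary and sufficient conditions for the weak convergence of
self-normalized partial sums processes to limits without fixed discontinuities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\begin{minipage}{125mm}
{\bf Abstract.}
Let $\{X_{ni},1\le i\le k_n\}$ be a triangular array with independent entries in each row.
Write $S_n(t)=\sum_{i\le k_nt}X_{ni}$ and $V_n^2=\sum_iX_{ni}^2$, and suppose that
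$P(V_n=0)\to0$. We give necessary and sufficient conditions, in terms of the laws of the
summands, for $S_n(\cdot)/V_n$ to converge in the $J_1$ topology to a process without fixed
discontinuities, and we determine all such limits. The restriction on the limit holds
automatically when each row is identically distributed. For a L\'evy process $L$ whose
quadratic variation $[L]_1$ is almost surely positive, the limit is $L/\sqrt{[L]_1}$ if and
only if $S_n(\cdot)/d_n$ converges to $L$ for some constants $d_n$ and the squared truncated
means of the $X_{ni}/d_n$ have a sum tending to zero. This extends the functional limit
theorems of Cs\"org\H{o} and Hu to independent arrays and proves their converses.
\end{minipage}
\end{center}

\bigskip

\section{Introduction}

For each $n$, let $X_{n1},\dots,X_{nk_n}$ be independent real random variables, where
$k_n\to\infty$. We assume no moments, no symmetry and no negligibility. Set
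\[
S_n(t)=\sum_{i\le k_nt}X_{ni},\qquad V_n^2=\sum_{i=1}^{k_n}X_{ni}^2,\qquad
Y_n(t)=\frac{S_n(t)}{V_n},\qquad 0\le t\le1,
\]
with $0/0=0$. The array has {\it i.i.d.\ rows} if the law of $X_{ni}$ does not depend on $i$.
A single i.i.d.\ sequence $X,X_1,X_2,\dots$, observed at the sample sizes $k_n$, is the basic
example. We use $\dto$ for convergence in distribution, and $D[0,1]$ always carries the
Skorokhod $J_1$ topology. The Student process of the $n$th row is
$Y_n(t)\{(k_n-1)/(k_n-Y_n(1)^2)\}^{1/2}$, so its limit theory is that of $Y_n$.

For sums normed by constants, the classical theory says which limits are possible and which
arrays are attracted to each of them [cf.\ Gnedenko and Kolmogorov (1968), Jacod and Shiryaev
(2003)]. For self-normalized sums, these questions go back to Logan, Mallows, Rice and Shepp
(1973). Consider first a single sequence with $k_n=n$. Gin\'e, G\"otze and Mason (1997) showed
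that $Y_n(1)\dto N(0,1)$ exactly when $X$ is centered and attracted to the normal law.
Cs\"org\H{o}, Szyszkowicz and Wang (2003) obtained the functional version. Chistyakov and
G\"otze (2004) proved that every limit of $Y_n(1)$ not concentrated on $\{-1,1\}$ comes from
stable attraction with a suitable centering condition.

Cs\"org\H{o} and Hu (2012) identified the corresponding limit processes. Their main result
(Theorem 2.1 there, with its hypothesis restated by means of their Lemma 3.1) is the following.

\medskip\noindent{\bf Theorem A} {\it Let $X_{ni}=X_i$ be i.i.d.\ and $k_n=n$. Suppose that
$S_n(1)/d_n\dto L(1)$ for some constants $d_n>0$ and a non-degenerate $\alpha$-stable L\'evy
process $L$, $0<\alpha\le2$. Then $Y_n\dto L/\sqrt{[L]_1}$ in $D[0,1]$.}

\medskip
They also treated partial attraction (their Theorem 2.2).

\medskip\noindent{\bf Theorem B} {\it Theorem A remains true for any sample sizes
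$k_n\to\infty$ and any L\'evy process $L$ with $[L]_1>0$ a.s.}

\medskip
Both theorems start from convergence under a deterministic norming. The same is true of
Mason's (2005) study of self-normalized triangular arrays. The extensions to dependent data by
Matsui, Mikosch and Wintenberger (2023) and Krizmani\'c (2024, 2026) assume regular variation.

In the opposite direction, the Chistyakov--G\"otze theorem supplies a converse to Theorem A. It
concerns one fixed distribution and the full sequence of sample sizes, so it gives no converse
to Theorem B and does not apply to arrays. For independent arrays, Li, Liu, Shao, Shi and Xu
(2026) recently found necessary and sufficient conditions for the self-normalized central limit
theorem. Subsequential limits of the related randomly weighted means were studied by Kevei and
Mason (2012) and Pavlenkov (2026).

This paper answers both classical questions for the processes $Y_n$, assuming only that
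$P(V_n=0)\to0$ and that the limit has no fixed discontinuities. Theorem \ref{criterion} is the
convergence criterion. Theorem \ref{converse} contains Theorems A and B, extends them to
independent arrays, and shows that the deterministic norming is necessary for limits of the form
$L/\sqrt{[L]_1}$. Theorem \ref{class} lists all the limits. In general they are mixtures, whose
components come from values of $V_n$ of incomparable orders of magnitude. Our necessity
statements assume convergence at more than one time point, so they do not contain the
one-dimensional converses quoted above. An example in Section 2 shows that, for general arrays
and stable limits, one time point is not enough.

The proofs rest on tilting each row by $\exp(-s^2V_n^2)$ and integrating over $s$. Laplace
transforms of $V_n^2$ have been used in this subject since Logan {\it et al.}\ (1973). Treating
$s$ as a latent random variable is a device from the theory of normalized random measures
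[cf.\ James, Lijoi and Pr\"unster (2009)]. The main steps here are to describe the limits of the
tilted rows at all scales at once (Lemma \ref{structure}), and to recover their distribution
from the self-normalized limit (Lemma \ref{unique}).

\section{Main results}

A process $Y$ in $D[0,1]$ has {\it no fixed discontinuities} if
$\Delta Y(t)=Y(t)-Y(t-)$ vanishes a.s.\ for each $t\in(0,1]$. For i.i.d.\ rows, every limit of
$Y_n$ has this property. Indeed $E(X_{ni}/V_n)^2\le1/k_n$, so the probability that $Y_n$ has a
jump of modulus greater than $\varepsilon$ within distance $\delta$ of $t$ is at most
$(2\delta+1/k_n)/\varepsilon^2$.

An {\it additive process} is a process $L$ in $D[0,1]$ with $L(0)=0$, independent increments
and no fixed discontinuities. Put $\chi(x)=\max(-1,\min(x,1))$. The characteristics
$(\gamma,A,\nu)$ of $L$ are defined by
\[
Ee^{\ii\zeta L(t)}=\exp\Big\{\ii\zeta\gamma(t)-\tfrac12\zeta^2A(t)
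+\int_{[0,t]\times\R}\big(e^{\ii\zeta x}-1-\ii\zeta\chi(x)\big)\,\nu(ds,dx)\Big\}.
\]
We set $[L]_1=A(1)+\sum_{t\le1}(\Delta L(t))^2$, which for a L\'evy process is the usual
quadratic variation. To {\it tilt} a probability law by a nonnegative variable $w$ is to give
it the density $w/Ew$.

We now define the quantities that enter the criterion. Let $p_n=P(V_n=0)<1$. The function
\[
\varphi_n(s)=Ee^{-s^2V_n^2}=\prod_iEe^{-s^2X_{ni}^2},\qquad s>0,
\]
decreases strictly from $1$ to $p_n$. For $p_n<u<1$, let $s_n(u)$ solve $\varphi_n(s)=u$. Let
$\xi^u_{n1},\dots,\xi^u_{nk_n}$ be independent, where $\xi_{ni}^u$ has the law of
$s_n(u)X_{ni}$ tilted by $\exp(-s_n(u)^2X_{ni}^2)$. These variables have moments of all orders.
Define $\theta_n^u=(B_n^u,K_n^u,\kappa_n^u)$ by
\begin{equation}\label{theta}
\begin{gathered}
B_n^u(t)=\sum_{i\le k_nt}E\xi_{ni}^u,\qquad \kappa_n^u=\sum_i(E\xi_{ni}^u)^2,\\
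K_n^u(dt,dy)=\sum_i\delta_{i/k_n}(dt)\,y^2P(\xi_{ni}^u-E\xi_{ni}^u\in dy).
\end{gathered}
\end{equation}
For $u\le p_n$, put $\theta_n^u=0$.

These triples lie in the Polish space $\Theta=D[0,1]\times\mathcal M\times[0,\infty)$, where
$\mathcal M$ is the space of finite measures on $[0,1]\times\R$ with the weak topology. For
$\theta=(B,K,\kappa)$, write $|\theta|=K([0,1]\times\R)+\kappa$. Let $\Pi_n$ be the law of
$\theta_n^U$, with $U$ uniform on $(0,1)$. Finally, with $x_\pm=\max(\pm x,0)$, let
\begin{equation}\label{omega}
\omega_n^\pm(t)=\int_{p_n}^1\frac1{|\theta_n^u|}\sum_{i\le k_nt}E(\xi_{ni}^u)_\pm^4\,du .
\end{equation}

Let $\Theta_c$ be the set of $\theta$ such that $B$ is continuous, $B(0)=0$ and
$K(\{t\}\times\R)=0$ for all $t$. Put $\Theta_0=\{\theta\in\Theta_c:|\theta|>0\}\cup\{0\}$.
For $\theta\in\Theta_c$, let $P_\theta$ be the law of $(Z,Q)$, where $Z$ is additive,
\[
E_\theta e^{\ii\zeta Z(t)}=\exp\Big\{\ii\zeta B(t)+\int_{[0,t]\times\R}
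\frac{e^{\ii\zeta y}-1-\ii\zeta y}{y^2}\,K(ds,dy)\Big\},\qquad Q=[Z]_1+\kappa .
\]
The integrand is read as $-\zeta^2/2$ at $y=0$. This is Kolmogorov's canonical form. Note that
$E_\theta Q=|\theta|$ and that $P_\theta$ determines $\theta$.

\begin{thm}\label{criterion}
Suppose that $P(V_n=0)\to0$. Then $Y_n$ converges in distribution in $D[0,1]$ to a process $Y$
without fixed discontinuities if and only if
\begin{enumerate}
\item[(i)] $\Pi_n$ converges weakly to a probability measure $\Pi$ with $\Pi(\Theta_0)=1$;
\item[(ii)] $\omega_n^+$ and $\omega_n^-$ converge pointwise on $[0,1]$ to continuous functions
$\omega^+$ and $\omega^-$.
\end{enumerate}
In this case, for bounded measurable $f$,
\begin{equation}\label{limit}
Ef(Y)=\int_{\theta\ne0}\frac{E_\theta[Qf(Z/\sqrt Q)]}{|\theta|}\,\Pi(d\theta)
+\Pi(\{0\})\,Ef(\sigma\one_{[\tau,1]}),
\end{equation}
where $(\tau,\sigma)$ takes values in $(0,1)\times\{-1,1\}$ and $\tau$ has no atoms. If
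$\Pi(\{0\})>0$, the law of $(\tau,\sigma)$ is specified by
$E\sum_{s\le t}(\Delta Y(s))_\pm^4=\omega^\pm(t)$. If $\Pi(\{0\})=0$, then (ii) follows from
(i). The law of $Y$ determines $\Pi$.
\end{thm}

Thus the classical conditions for sums with finite variances must hold in distribution, at a
randomly chosen scale. Condition (ii) matters only for the event that one summand dominates all
the others, the situation found by Darling (1952) for slowly varying tails. It controls the
position and sign of that summand.

Fixed discontinuities have to be excluded. Let $k_n=n$, and let the only nonzero entries of the
$n$th row be those with indices $[n/3]$ and $[2n/3]$. Take them to be $(1,\eta)$ for even $n$
and $(1/\eta,1)$ for odd $n$, where $\eta>0$ is not constant. Then $Y_n$ converges, while
$\Pi_n$ has two different limit points.

For the limits in Theorems A and B, the criterion takes a simpler form.

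\begin{thm}\label{converse}
Let $L$ be an additive process with $[L]_1>0$ a.s. For any array with independent entries in
each row, the following are equivalent.
\begin{enumerate}
\item[(a)] $Y_n\dto L/\sqrt{[L]_1}$ in $D[0,1]$.
\item[(b)] $(S_n/d_n,V_n^2/d_n^2)\dto(L,[L]_1)$ in $D[0,1]\times\R$ for some constants $d_n>0$.
\item[(c)] $S_n/d_n\dto L$ in $D[0,1]$ and $\sum_i(E\chi(X_{ni}/d_n))^2\to0$ for some constants
$d_n>0$.
\end{enumerate}
For large $n$ one may define $d_n$ by $\varphi_n(1/d_n)=Ee^{-[L]_1}$. If the rows are i.i.d.\
and $L$ is a L\'evy process, these statements are also equivalent to $S_n(1)/d_n\dto L(1)$ for
some $d_n>0$.
\end{thm}

In particular, the hypothesis of Theorem B is necessary along every subsequence. For stable
limits we obtain the following sharpening of Theorem A.

\begin{cor}\label{stable}
Let $L$ be a non-degenerate $\alpha$-stable L\'evy process.
\begin{enumerate}
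\item[(1)] Let $\alpha<2$, let $L$ have drift $\gamma(t)=\gamma t$, and let its L\'evy measure
have right and left tails $c_\pm x^{-\alpha}$. Then $Y_n\dto L/\sqrt{[L]_1}$ in $D[0,1]$ if and
only if there are $d_n>0$ such that
\begin{gather}
\sum_{i\le k_nt}P(\pm X_{ni}>d_nx)\to tc_\pm x^{-\alpha},\qquad x>0,\ 0\le t\le1,\label{s1}\\
\lim_{\varepsilon\downarrow0}\limsup_{n\to\infty}d_n^{-2}\sum_i
E[X_{ni}^2;|X_{ni}|\le\varepsilon d_n]=0,\label{s2}\\
\sup_{0\le t\le1}\Big|\sum_{i\le k_nt}E\chi(X_{ni}/d_n)-\gamma t\Big|\to0.\label{s3}
\end{gather}
\item[(2)] Let $0<\alpha\le2$, let the rows be i.i.d., and fix $0<t_1<t_2<t_3\le1$. If
$(Y_n(t_j))_{j\le3}\dto(L(t_j)/\sqrt{[L]_1})_{j\le3}$, then $Y_n\dto L/\sqrt{[L]_1}$ in
$D[0,1]$.
\end{enumerate}
\end{cor}

In part (1), convergence of $Y_n(1)$ alone would not suffice. Let $L$ be a stable subordinator,
so that $T=L(1)/\sqrt{[L]_1}>1$ a.s. Take $k_n=n$, $X_{n1}=1/(T-1)$ and $X_{ni}=1/n$ for
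$i\ge2$. Then $Y_n(1)\to T$. However, $Y_n$ has a jump tending to $1$ at time $1/n$, and so is
not tight.

We next describe all the limits in Theorem \ref{criterion}. Choose an at most countable,
possibly empty, family of disjoint intervals $(a_j,b_j)\subset(0,1)$, and attach a pair
$(L_j,R_j)$ to each of them as follows.
\begin{enumerate}
\item[(L1)] If $a_j=0$, then $L_j$ is additive and $R_j=[L_j]_1+\kappa$, where $\kappa\ge0$ is a
constant and $R_j>0$ a.s. There is at most one such interval.
\item[(L2)] If $a_j>0$, then $L_j$ is an additive process that is the sum of its jumps, the
number of jumps is Poisson with mean $\log(b_j/a_j)$, and $R_j=[L_j]_1$.
\end{enumerate}
Choose also $(\tau,\sigma)$ in $(0,1)\times\{-1,1\}$ such that $\tau$ has no atoms. Writing
$\law$ for the law, we call
\begin{equation}\label{layered}
\sum_j(b_j-a_j)\,\law\Big(\frac{L_j}{\sqrt{R_j}}\,\Big|\,R_j>0\Big)
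+\Big(1-\sum_j(b_j-a_j)\Big)\law(\sigma\one_{[\tau,1]})
\end{equation}
a {\it layered law}. It is {\it homogeneous} if the data can be chosen so that all the $L_j$ are
L\'evy processes, $\kappa=0$, and $\tau$ is uniform and independent of $\sigma$.

\begin{thm}\label{class}
Consider arrays with $P(V_n=0)\to0$.
\begin{enumerate}
\item[(a)] The limit laws of $Y_n$ without fixed discontinuities are exactly the layered laws.
\item[(b)] The limit laws of $Y_n$ for arrays with i.i.d.\ rows are exactly the homogeneous
layered laws.
\item[(c)] There is a single i.i.d.\ sequence whose self-normalized partial sums processes have
every homogeneous layered law as a subsequential limit.
\end{enumerate}
\end{thm}

The law (\ref{layered}) need not determine the intervals. For instance, if the same $L_j$ is
used throughout, the pair $(\frac1{16},\frac2{16})$, $(\frac7{16},\frac{14}{16})$ and the pair
$(\frac2{16},\frac4{16})$, $(\frac6{16},\frac{12}{16})$ give the same law. This is why Theorem
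\ref{criterion} is stated for the law of $\theta_n^U$ and not for each fixed $u$.

\section{Proofs}

We begin with five lemmas. Write $\|\cdot\|$ for the supremum norm. If $P$ is the law of a pair
$(Z,Q)$ in $D[0,1]\times[0,\infty)$ with $0<EQ<\infty$, then $\bar P$ denotes its tilt by $Q$.
The variable $\cE$ is standard exponential and independent of everything else.

Let $\xi_{ni}$, $i\le k_n$, be independent for each $n$, and put
$Z_n(t)=\sum_{i\le k_nt}\xi_{ni}$ and $Q_n=\sum_i\xi_{ni}^2$. Let $L$ be additive with
characteristics $(\gamma,A,\nu)$. By Theorem VII.3.4 of Jacod and Shiryaev (2003), $Z_n\dto L$
if and only if
\begin{gather}
\sup_t\Big|\sum_{i\le k_nt}E\chi(\xi_{ni})-\gamma(t)\Big|\to0,\label{j1}\\
\sum_{i\le k_nt}{\rm Var}\,\chi(\xi_{ni})\to A(t)+\int_{[0,t]\times\R}\chi^2\,d\nu,\label{j2}\\
\sum_{i\le k_nt}Eg(\xi_{ni})\to\int_{[0,t]\times\R}g\,d\nu\label{j3}
\end{gather}
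for all $t$ and all bounded continuous $g$ vanishing near $0$. The first lemma is a routine
supplement to this criterion.

\begin{lemma}\label{classical}
(a) Suppose that $Z_n\dto L$, with $L$ additive, and that
$\sum_i(E\chi(\xi_{ni}))^2\to\kappa\in[0,\infty]$. Then $(Z_n,Q_n)\dto(L,[L]_1+\kappa)$ in
$D[0,1]\times[0,\infty]$.

(b) Suppose that the $\xi_{ni}$ are square integrable, and that the triples $\theta_n$ formed
from them as in (\ref{theta}) converge to $\theta\in\Theta_c$. Then $P_n=\law(Z_n,Q_n)$
converges weakly to $P_\theta$. If $|\theta|>0$, then also $\bar P_n\to\bar P_\theta$.
\end{lemma}

\begin{proof}[{\bf Proof.}]
(a) Take $\varepsilon\in(0,1)$ with $\nu(|x|=\varepsilon)=0$. The sum of the squares of the
jumps of modulus greater than $\varepsilon$ is a functional that is a.s.\ continuous at $L$. By
(\ref{j2}) and (\ref{j3}), the mean of the remaining part
$\sum_i\xi_{ni}^2\one\{|\xi_{ni}|\le\varepsilon\}$ tends to
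\[
\kappa+A(1)+\int_{|x|\le\varepsilon}x^2\,d\nu .
\]
Its variance is at most $\varepsilon^2$ times its mean. If $\kappa=\infty$, Chebyshev's
inequality gives $Q_n\to\infty$ in probability. Otherwise let $\varepsilon\downarrow0$.

(b) Since $\theta\in\Theta_c$, we have $\|B_n-B\|\to0$ and $\max_iE\xi_{ni}^2\to0$. Also
$\int_{[0,t]\times\R}g_0\,dK_n\to\int_{[0,t]\times\R}g_0\,dK$ uniformly in $t$, for every
bounded continuous function $g_0$ of $y$. Take $g_0$ to be $(\chi(y)-y)/y^2$, $\chi(y)^2/y^2$
and $g(y)/y^2$. This gives (\ref{j1})--(\ref{j3}) for the centered variables, with limit $Z-B$.
Here the squared means in (\ref{j2}) are negligible because $|\chi(y)-y|\le y^2$. Hence
$Z_n\dto Z$. The same inequality gives
\[
\sum_i(E\chi(\xi_{ni})-E\xi_{ni})^2\le\sum_i(E\xi_{ni}^2)^2\to0,
\]
so (a) applies and $P_n\to P_\theta$. Finally $EQ_n=|\theta_n|\to|\theta|=E_\theta Q$. Thus the
$Q_n$ are uniformly integrable, and the last assertion follows.
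\end{proof}

\begin{lemma}\label{rep}
Let $(S,R)$ be a random element of $D[0,1]\times[0,\infty)$ with $P(R>0)>0$. For $r>0$ and
$u=Ee^{-r^2R}$, let $P^u$ be the law of $(rS,r^2R)$ tilted by $e^{-r^2R}$. Then, for measurable
$f\ge0$,
\[
E\big[f(\sqrt{\cE}\,S/\sqrt R,\cE);R>0\big]=\int_{P(R=0)}^1\bar P^u(f)\,du .
\]
\end{lemma}

\begin{proof}[{\bf Proof.}]
Condition on $(S,R)$ and substitute $\cE=r^2R$. The left side becomes
\[
\int_0^\infty E[f(rS,r^2R)\,2rRe^{-r^2R}]\,dr
=\int_0^\infty\bar P^{u(r)}(f)\,E[2rRe^{-r^2R}]\,dr ,
\]
and the last expectation is $-du/dr$.
\end{proof}

From now on $(Z_n^u,Q_n^u)$ is the pair formed from the $\xi_{ni}^u$, and $P_n^u$ is its law.
Since the density $e^{-s^2V_n^2}$ factorizes, $P_n^u$ is the law $P^u$ of Lemma \ref{rep} for
$(S,R)=(S_n,V_n^2)$. Put $\bar P_n^u=0$ for $u\le p_n$. Then
\begin{equation}\label{repn}
P\big((\sqrt{\cE}\,Y_n,\cE)\in\cdot\,,\ V_n>0\big)=\int_0^1\bar P_n^u\,du .
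\end{equation}
Let $H_t^\pm(y)=\sum_{s\le t}(\Delta y(s))_\pm^4$. Integrating $f(z,q)=H_t^\pm(z)/q$ in
(\ref{repn}) gives
\begin{equation}\label{H}
\omega_n^\pm(t)=EH_t^\pm(Y_n).
\end{equation}
On the closed set $\{y:\sum_s(\Delta y(s))^2\le1\}$ we have $H_t^\pm\le1$, and the jumps of
modulus at most $\varepsilon$ contribute at most $\varepsilon^2$. Hence, on this set, $H_t^\pm$
is continuous at every path that has no jump at $t$.

A {\it one-jump pair} is a pair of the form $(x\one_{[t,1]},x^2)$ with $x\ne0$ and $0<t\le1$.

\begin{lemma}\label{suff}
Suppose that $p_n\to0$ and that (i) of Theorem \ref{criterion} holds. Suppose also that either
(ii) holds or $\Pi(\{0\})=0$. Then $Y_n\dto Y$, where $Y$ is given by (\ref{limit}) and has no
fixed discontinuities. Moreover
\begin{equation}\label{star}
\law(\sqrt{\cE}\,Y,\cE)=\int_{\theta\ne0}\bar P_\theta\,\Pi(d\theta)+\mu
\end{equation}
for a measure $\mu$ concentrated on one-jump pairs.
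\end{lemma}

\begin{proof}[{\bf Proof.}]
By the Skorokhod representation and transfer theorems, there are uniform variables $U_n$ and a
random triple $\theta$ with law $\Pi$ such that $\theta_n^{U_n}\to\theta$ a.s. The measure
(\ref{repn}) is the sum of $E[\bar P_n^{U_n};\theta\ne0]$ and
$\mu_n=E[\bar P_n^{U_n};\theta=0]$. By Lemma \ref{classical}(b) and bounded convergence, the
first term converges to the integral in (\ref{star}). This finishes the proof if
$\Pi(\{0\})=0$.

To study $\mu_n$, we construct a pair $(Z_n^*,Q_n^*)$ whose conditional law, given $\theta$ and
$U_n=u>p_n$, is $\bar P_n^u$. Draw the row $(\xi_{ni}^u)_i$. Independently, choose an index
$I$, equal to $i$ with probability proportional to $E(\xi_{ni}^u)^2$. Replace the $I$th entry by
an independent variable $\xi_n^*$, whose law is the law of that entry tilted by its square. Let
$(Z_n^*,Q_n^*)$ be formed from the new row. With $\tau_n=I/k_n$,
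\[
\|Z_n^*-\xi_n^*\one_{[\tau_n,1]}\|\le\|Z_n^u\|+\sqrt{Q_n^u},\qquad
0\le Q_n^*-(\xi_n^*)^2\le Q_n^u .
\]
On $\{\theta=0\}$, the right sides tend to zero in probability by Lemma \ref{classical}(b). By
(\ref{repn}), $\mu_n(q\le\varepsilon)\le\varepsilon$ for all $\varepsilon>0$. Put
$\sigma_n={\rm sgn}\,\xi_n^*$. It follows that, in probability on $\{\theta=0\}$,
\begin{equation}\label{dust}
\big\|Z_n^*/\sqrt{Q_n^*}-\sigma_n\one_{[\tau_n,1]}\big\|\to0,\qquad (\xi_n^*)^2/Q_n^*\to1 .
\end{equation}
Together with (\ref{H}), this gives
\[
\omega_n^\pm(t)=\int_{\theta\ne0}\bar E_\theta H_t^\pm(Z/\sqrt Q)\,\Pi(d\theta)
+P(\theta=0,\ \tau_n\le t,\ \sigma_n=\pm1)+o(1).
\]
The integral is continuous in $t$ and vanishes at $t=0$. By (ii), the law of
$(\tau_n,\sigma_n)$ given $\theta=0$ therefore converges to that of a pair $(\tau,\sigma)$ in
which $\tau$ has no atoms. The map $t\mapsto\one_{[t,1]}$ is $J_1$ continuous on $(0,1)$. Hence
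(\ref{dust}) yields $Y_n\dto Y$ and (\ref{limit}). No component of (\ref{limit}) has a fixed
discontinuity.

The left side of (\ref{repn}) now converges, so $\mu_n$ has a weak limit $\mu$ satisfying
(\ref{star}). We have $\mu(q=0)=0$, and the image of $\mu$ under $(z,q)\mapsto z/\sqrt q$ is
$\Pi(\{0\})\law(\sigma\one_{[\tau,1]})$. Thus $\mu$ is concentrated on one-jump pairs.
\end{proof}

Call $(L,R)$ an {\it additive pair} if $L$ is additive and $R=[L]_1+\kappa$ for a constant
$\kappa\ge0$. This class is preserved by the scaling $(L,R)\mapsto(rL,r^2R)$. It is also
preserved by tilting by $e^{cR}$ whenever $Ee^{cR}<\infty$. Indeed, this tilt multiplies the
intensity of the Poisson measure of jumps by $e^{cx^2}$, changes the drift by a continuous
function, and leaves the Gaussian part and $\kappa$ unchanged. It takes L\'evy processes to
L\'evy processes. For $c<0$ the tilted process is square integrable, so the tilted law is
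$P_\theta$ for a unique $\theta\in\Theta_c$.

Given intervals and pairs as in (L1) and (L2), define the {\it layered family}
$(\theta^u)_{0<u<1}$ as follows. Outside the intervals, $\theta^u=0$. Since
$P(R_j=0)=a_j/b_j$, each $u\in(a_j,b_j)$ equals $b_jEe^{-r^2R_j}$ for a unique $r>0$. For such
$u$, let $P_{\theta^u}$ be the law of $(rL_j,r^2R_j)$ tilted by $e^{-r^2R_j}$. Then
$\theta^u\in\Theta_0$, the map $u\mapsto\theta^u$ is continuous on each interval, and
\begin{equation}\label{exp}
E_{\theta^u}e^Q=b_j/u,\qquad a_j<u<b_j .
\end{equation}
Lemma \ref{rep} gives
\begin{equation}\label{layerint}
\int_{a_j}^{b_j}\bar P_{\theta^u}\,du
=(b_j-a_j)\,\law\big((\sqrt{\cE}\,L_j/\sqrt{R_j},\cE)\mid R_j>0\big).
\end{equation}
By the {\it law} of the family we mean the law of $\theta^U$, with $U$ uniform on $(0,1)$.

\begin{lemma}\label{structure}
Suppose that $p_n\to0$ and $Y_n\dto Y$, where $Y$ has no fixed discontinuities. Then every
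subsequence has a further subsequence along which $\theta_n^u\to\theta^u$ for all $u\in(0,1)$,
where $(\theta^u)$ is a layered family.
\end{lemma}

\begin{proof}[{\bf Proof.}]
{\it Step 1: compactness for a fixed $u$.} The tilt defining $P_n^u$ has density
$u^{-1}\exp(-s_n(u)^2V_n^2)\le1/u$. Hence
\begin{equation}\label{dom}
Ee^{Q_n^u}=1/u,\qquad \law\big(Z_n^u/\sqrt{Q_n^u}\big)\le u^{-1}\law(Y_n).
\end{equation}
In particular $\sum_iE(\xi_{ni}^u)^2=EQ_n^u$ and $\sum_iE(\xi_{ni}^u)^4\le E(Q_n^u)^2$ are
bounded in $n$. So $\int(1+y^2)\,dK_n^u$ and $\kappa_n^u$ are bounded, and the centered
increments of $Z_n^u$ are uniformly bounded in $L^4$.

Let $t_n\le t_n'$ have a common limit $t$. Since $Y$ is a.s.\ continuous at $t$, we have
$Y_n(t_n')-Y_n(t_n)\to0$ in probability. By (\ref{dom}), the same is true of
$D_n=Z_n^u(t_n')-Z_n^u(t_n)$. Since $D_n-ED_n$ is bounded in $L^4$, the means $ED_n$ are
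bounded. Thus $D_n$ is bounded in $L^4$, and $ED_n^2\to0$. This says that
\[
B_n^u(t_n')-B_n^u(t_n)\to0,\qquad K_n^u((t_n,t_n']\times\R)\to0 .
\]
Consequently $(\theta_n^u)_n$ is relatively compact, and its limit points lie in $\Theta_c$.

Let $\theta$ be such a limit point. Lemma \ref{classical}(b) and (\ref{dom}) give
\[
P_\theta(\|Z\|>M\sqrt Q)\le u^{-1}\sup_nP(\|Y_n\|>M),
\]
and the right side tends to zero as $M\to\infty$. Therefore
\begin{equation}\label{nodrift}
Z\equiv0\quad\mbox{$P_\theta$-a.s.\ on }\{Q=0\}.
\end{equation}
In particular $\theta\in\Theta_0$.

{\it Step 2: a nonzero limit extends to an interval.} Suppose that $\theta_n^u\to\theta\ne0$
along a subsequence, and work along that subsequence. By Fatou's lemma and (\ref{dom}),
$b:=uE_\theta e^Q\le1$. Let $(L,R)$ be the additive pair obtained by tilting $P_\theta$ by
$e^Q$. Put $a=bP(R=0)<b$.

If $a=0$, then $(L,R)$ satisfies (L1). If $a>0$, then $\kappa=0$, there is no Gaussian part,
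and the number of jumps of $L$ is Poisson with mean $-\log P(R=0)=\log(b/a)$. So $L$ is the sum
of its jumps and a deterministic function. That function is zero by (\ref{nodrift}), and (L2)
holds.

Let $r_n\to r\in(0,\infty)$ and $s_n=r_ns_n(u)$. For bounded continuous $f$,
\begin{equation}\label{scale}
\begin{split}
E\big[f(s_nS_n,s_n^2V_n^2)e^{-s_n^2V_n^2}\big]
&=uE\big[f(r_nZ_n^u,r_n^2Q_n^u)e^{(1-r_n^2)Q_n^u}\big]\\
&\to bE\big[f(rL,r^2R)e^{-r^2R}\big].
\end{split}
\end{equation}
The uniform integrability needed here follows from (\ref{dom}), since $r>0$. Taking $f=1$, we
get $\varphi_n(rs_n(u))\to\phi(r):=bEe^{-r^2R}$. The function $\phi$ is a decreasing
homeomorphism of $(0,\infty)$ onto $I_u=(a,b)$, and $\phi(1)=u$. Since the $\varphi_n$ are
decreasing,
\begin{equation}\label{ratio}
\frac{s_n(v)}{s_n(u)}\to\phi^{-1}(v)\quad(v\in I_u),\qquad
\frac{s_n(v)}{s_n(u)}\to0\mbox{ or }\infty\quad(v\notin I_u).
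\end{equation}
For $v=\phi(r)$, (\ref{scale}) now shows that $P_n^v$ converges to the law of $(rL,r^2R)$ tilted
by $e^{-r^2R}$. By Step 1 and Lemma \ref{classical}(b), $\theta_n^v$ converges to the triple of
this law, which is nonzero.

{\it Step 3: all $u$ at once.} By Step 1, we may pass to a subsequence along which $\theta_n^u$
converges for every rational $u\in(0,1)$. Each rational $u$ with a nonzero limit gives an
interval $I_u$. By (\ref{ratio}), any two of these intervals are equal or disjoint. On each of
them, Step 2 gives convergence to a limit of the required form.

Let $w$ lie in none of these intervals, and suppose that $\theta_n^w$ has a nonzero limit along
a further subsequence. Apply Step 2 to $w$ and that subsequence, and choose a rational
$u\in I_w$. Then $\lim\theta_n^u\ne0$, and $s_n(w)/s_n(u)$ has a limit point in $(0,\infty)$. By
(\ref{ratio}), $w\in I_u$, which is a contradiction. Hence $\theta_n^w\to0$ by Step 1.
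\end{proof}

The last lemma adapts the familiar identification of a mixed Poisson process by its factorial
moments. We use only moments of order at least two, because these do not involve the measure
$\mu$ in (\ref{star}).

\begin{lemma}\label{unique}
Let $\Pi$ and $\Pi'$ be the laws of two layered families. Suppose that both satisfy
(\ref{star}) for the same process $Y$, with measures $\mu$ and $\mu'$ concentrated on one-jump
pairs. Then $\Pi=\Pi'$.
\end{lemma}

\begin{proof}[{\bf Proof.}]
For $\theta\in\Theta_0$, let $N_\theta$ be the restriction of $K$ to $\{y\ne0\}$, and put
\[
c_\theta=\kappa+K([0,1]\times\{0\}),\qquad T(\theta)=(c_\theta,N_\theta).
\]
Under $P_\theta$, the jumps of $Z$ form a Poisson measure with intensity $y^{-2}N_\theta$, and
$Q-\sum_t(\Delta Z(t))^2=c_\theta$. Thus $T(\theta)$ determines the law of $Q$, and
$|\theta|=c_\theta+N_\theta(1)$.

First we show that, within a given layered family, $\theta^u$ is a measurable function of
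$T(\theta^u)$. If $P_{\theta^u}(Q=0)>0$, then $\kappa=0$ and $Z$ is the sum of its finitely many
jumps, so $N_{\theta^u}$ determines $\theta^u$. Otherwise $u$ belongs to the one interval of the
form $(0,b)$, and (\ref{exp}) gives $u=b/E_{\theta^u}e^Q$. Hence there are measurable maps
$\Phi$ and $\Phi'$ with
\begin{equation}\label{Phi}
\theta=\Phi(T(\theta))\quad\Pi\mbox{-a.s.},\qquad
\theta=\Phi'(T(\theta))\quad\Pi'\mbox{-a.s.}
\end{equation}

Let $h$ be a left-continuous real step function on $[0,1]$, and write $z(h)=\int h\,dz$. Let
$g_1,\dots,g_k$ be bounded measurable functions on $[0,1]\times\R$. For integers $k,l\ge0$ with
$k+l\ge2$, define
\[
G(z,q)=\Big(q-\sum_t(\Delta z(t))^2\Big)^le^{\ii z(h)}
\sum_{t_1,\dots,t_k}\ \prod_{m=1}^kg_m(t_m,y_m)\,y_m^2\,e^{-\ii h(t_m)y_m}.
\]
Here $y_m=\Delta z(t_m)$, and the last sum runs over $k$-tuples of distinct jump times. It
equals $1$ if $k=0$. On the pairs under consideration $\sum_t(\Delta z(t))^2\le q$, so
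$|G|\le Cq^{k+l}$. Since $k+l\ge2$, the function $G$ vanishes on one-jump pairs.

Adding a jump of size $y$ at time $t$ increases $z(h)$ by $h(t)y$. The multivariate Mecke
equation [Theorem 4.4 in Last and Penrose (2018)] therefore gives
\[
E_\theta G(Z,Q)=c_\theta^l\prod_{m=1}^kN_\theta(g_m)\;E_\theta e^{\ii Z(h)}.
\]
Integrating $G(z,q)/q$ in (\ref{star}), we obtain
\[
E\frac{G(\sqrt{\cE}\,Y,\cE)}{\cE}=\int_{\theta\ne0}\frac{c_\theta^l\prod_mN_\theta(g_m)}{|\theta|}
\,E_\theta e^{\ii Z(h)}\,\Pi(d\theta),
\]
and the same identity holds for $\Pi'$. Now $|\theta|^2=(c_\theta+N_\theta(1))^2$ is homogeneous
of degree two. Hence, for every polynomial $p$,
\[
\int p\big(c_\theta,N_\theta(g_1),\dots,N_\theta(g_k)\big)\,|\theta|\,
E_\theta e^{\ii Z(h)}\,(\Pi-\Pi')(d\theta)=0 .
\]

By (\ref{exp}) and Jensen's inequality, $|\theta^u|\le\log(1/u)$ in any layered family. So
$e^{|\theta|/2}$ is integrable under $\Pi$ and $\Pi'$. A finite complex measure on $\R^{k+1}$
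whose total variation has an exponential moment is determined by its moments. It follows that,
for each $h$, the measures
\[
|\theta|\,E_\theta e^{\ii Z(h)}\,\Pi(d\theta)\qquad\mbox{and}\qquad
|\theta|\,E_\theta e^{\ii Z(h)}\,\Pi'(d\theta)
\]
have the same image under $T$.

Take $h=0$. Since $|\theta|$ is a function of $T$ that vanishes only at $T=0$, the variable $T$
has the same law under $\Pi$ and $\Pi'$. For general $h$, (\ref{Phi}) then gives
$E_{\Phi(T)}e^{\ii Z(h)}=E_{\Phi'(T)}e^{\ii Z(h)}$ for almost every $T$. This holds
simultaneously for all $h$ with rational values and rational breakpoints. So $Z$ has the same
law under $P_{\Phi(T)}$ and $P_{\Phi'(T)}$. That law determines $B$ and $K$, and then $c_\theta$
determines $\kappa$. Thus $\Phi(T)=\Phi'(T)$ a.s., and $\Pi=\Pi'$.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{criterion}.}]
Sufficiency and (\ref{limit}) are contained in Lemma \ref{suff}.

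Conversely, let $Y_n\dto Y$, where $Y$ has no fixed discontinuities. By (\ref{H}),
$\omega_n^\pm(t)\to EH_t^\pm(Y)$, and this limit is continuous in $t$. So (ii) holds, with the
stated expression for $\omega^\pm$. By Lemma \ref{structure}, every subsequence has a further
subsequence along which $\Pi_n$ converges to the law $\Pi$ of a layered family. In particular
$\Pi(\Theta_0)=1$. Lemma \ref{suff}, applied along that subsequence, shows that $\Pi$ satisfies
(\ref{star}). By Lemma \ref{unique}, $\Pi$ depends only on the law of $Y$. Hence the whole
sequence $\Pi_n$ converges, and (i) holds.

Finally, if (i) holds with $\Pi(\{0\})=0$, then $Y_n$ converges by Lemma \ref{suff}, and (ii)
follows from what was just proved.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{converse}.}]
Lemma \ref{classical}(a) shows that (c) implies (b). If (b) holds, the same lemma shows that
each limit point $\kappa\in[0,\infty]$ of the sums in (c) satisfies $[L]_1+\kappa\deq[L]_1$. So
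$\kappa=0$, and (c) holds. The continuous mapping theorem shows that (b) implies (a).

Assume (a). The limit is a.s.\ not the zero path, so $p_n\to0$. Let $(\vartheta^u)$ be the
layered family with the single interval $(0,1)$ and the pair $(L,[L]_1)$. By (\ref{layerint}),
its law satisfies (\ref{star}) with $\mu=0$. Let $(\theta^u)$ be any subsequential limit given
by Lemma \ref{structure}. Its law also satisfies (\ref{star}), as in the preceding proof. By
Lemma \ref{unique}, the two families have the same law.

Thus, for almost every $u$, we have $\theta^u=\vartheta^{w(u)}$ for some $w(u)\in(0,1)$. In
particular $P_{\theta^u}(Q>0)=1$ for almost every $u$, so $(\theta^u)$ also has the single
interval $(0,1)$. Applying (\ref{exp}) to both families gives $w(u)=u$. By continuity,
$\theta^u=\vartheta^u$ for all $u$. Therefore $\theta_n^u\to\vartheta^u$ along the full
sequence.

Now take $u=Ee^{-[L]_1}$ and $d_n=1/s_n(u)$. By Lemma \ref{classical}(b),
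$P_n^u\to P_{\vartheta^u}$. Since $Ee^{Q_n^u}=1/u=E_{\vartheta^u}e^Q$, the variables
$e^{Q_n^u}$ are uniformly integrable. The convergence therefore persists after tilting by
$e^{Q_n^u}$ and $e^Q$. The tilted laws are those of $(S_n/d_n,V_n^2/d_n^2)$ and $(L,[L]_1)$,
which proves (b).

For i.i.d.\ rows and a L\'evy process $L$, Skorokhod's theorem says that $S_n(1)/d_n\dto L(1)$
is equivalent to $S_n/d_n\dto L$ [Theorem 16.14 in Kallenberg (2002)]. In that case
$k_nE\chi(X_{n1}/d_n)$ is bounded by (\ref{j1}), so the sum in (c) is $O(1/k_n)$.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{class}.}]
{\it Every limit is layered.} Let $Y_n\dto Y$, where $Y$ has no fixed discontinuities. By Lemma
\ref{structure}, $\Pi$ is the law of a layered family. Substituting (\ref{layerint}) into
(\ref{limit}) gives (\ref{layered}).

Suppose that the rows are i.i.d. Then every limit of $B_n^u$ is linear, every limit of $K_n^u$
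has the form $dt\otimes K_0(dy)$, and $\kappa_n^u=B_n^u(1)^2/k_n\to0$. So the $L_j$ are L\'evy
processes and $\kappa=0$. The functions $\omega^\pm(t)$ are linear in $t$. So are the functions
$E[H_t^\pm(L_j/\sqrt{R_j})\mid R_j>0]$, because the jump times of a L\'evy process are uniform
and independent of the jump sizes. If the last term of (\ref{layered}) has positive weight, it
follows that $P(\tau\le t,\sigma=\pm1)$ is linear in $t$. Hence the law is homogeneous.

{\it Reduction to one interval.} Let $\mathcal A$ be the set of laws of $L/\sqrt R$, where
$(L,R)$ is an additive pair with $R>0$ a.s. Let $\mathcal A_0$ be the subset in which $L$ is a
L\'evy process and $\kappa=0$. We claim that every layered law lies in the weak closure of
$\mathcal A$, and every homogeneous one in the weak closure of $\mathcal A_0$.

Suppose first that the intervals are $(a_j,a_{j+1})$, where $0=a_0<a_1<\dots<a_{m+1}=1$. Take
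the pairs $(L_j,R_j)$ to be independent. For $M>0$,
\[
(L,R)=\Big(\sum_{j=0}^mM^jL_j,\ \sum_{j=0}^mM^{2j}R_j\Big)
\]
is an additive pair with $R>0$ a.s. As $M\to\infty$, the process $L/\sqrt R$ converges
uniformly a.s.\ to $L_J/\sqrt{R_J}$, where $J=\max\{j:R_j>0\}$. Since
$P(J\le j)=\prod_{l>j}(a_l/a_{l+1})=a_{j+1}$, this limit has the law (\ref{layered}).

For a general layered law, fix $\delta>0$. Keep finitely many intervals, including the one with
left endpoint $0$ if it exists, so that those discarded have total length at most $\delta$. If
no interval has left endpoint $0$, add one of length at most $\delta$, disjoint from those kept,
and attach a Brownian motion to it. What remains of $(0,1)$ is a finite union of intervals and
points, bounded away from $0$. Cut it into finitely many intervals $(a,b)$ with
$\log(b/a)\le\delta$. To each of these attach the compound Poisson process with jump intensity
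$\log(b/a)\,\law(\tau,\sigma)$. Given that it jumps, this process has exactly one jump with
probability at least $1-\delta$.

The resulting law is of the finite type just treated. It is within $3\delta$ of the given law
in total variation, and it is homogeneous if the given law is. This proves the claim.

{\it Completion of (a).} Consider the laws that arise as limits for arrays with $k_n=n$ and
$p_n\to0$. By a diagonal argument they form a weakly closed set, so it suffices to obtain each
law in $\mathcal A$. Approximating the drift $\gamma$ uniformly, we may assume that it is
smooth. Then $L$ is a semimartingale. Put
\[
X_{ni}=L(i/n)-L((i-1)/n)+(-1)^i\sqrt{\kappa/n}.
\]
Then $S_n\to L$ a.s.\ in $D[0,1]$. Also $V_n^2\to[L]_1+\kappa$ in probability, because the cross
term is a stochastic integral with respect to $L$ whose integrand tends to zero uniformly. Hence
$Y_n\dto L/\sqrt R$.

{\it Completion of (b) and (c).} We use Doeblin's construction of a universal law
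[cf.\ Section XVII.9 of Feller (1971)]. Let $e^{\psi_j}$, $j\ge1$, be compound Poisson
characteristic functions such that every infinitely divisible law is a subsequential limit of
the corresponding laws. Each $\psi_j$ is bounded. Choose increasing integers $n_j$, and then
constants $d_j$ successively, so that
\[
n_j\sum_{l>j}\frac{\sup|\psi_l|}{n_l}\le\frac1j,\qquad
\sup_{|\zeta|\le j}\ n_j\sum_{l<j}\frac{|\psi_l(d_l\zeta/d_j)|}{n_l}\le\frac1j .
\]
Let $X$ have the characteristic function $\exp\{\sum_l\psi_l(d_l\zeta)/n_l\}$. Then the
characteristic function of $(X_1+\dots+X_{n_j})/d_j$ is $\exp\{\psi_j(\zeta)+o(1)\}$. So every
infinitely divisible law is a subsequential limit of these sums.

By Theorem \ref{converse}, every law in $\mathcal A_0$ is a subsequential limit of the
self-normalized processes of this sequence. The set of subsequential limits is closed, so it
contains every homogeneous layered law. This proves (c), and with it the remaining half of (b).
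\end{proof}

\begin{proof}[{\bf Proof of Corollary \ref{stable}.}]
(1) Put $\xi_{ni}=X_{ni}/d_n$. Conditions (\ref{s1}) and (\ref{s3}) are equivalent to
(\ref{j3}) and (\ref{j1}), respectively. Assume that they hold. By Theorem \ref{converse}, it
remains to show that (\ref{s2}) is equivalent to (\ref{j2}) together with
$\sum_i(E\chi(\xi_{ni}))^2\to0$.

The latter two conditions give $\sum_iE\chi(\xi_{ni})^2\to\int\chi^2\,d\nu$. Subtracting the
contribution of $\{|x|>\varepsilon\}$ yields (\ref{s2}). Conversely, (\ref{s1}) implies that
$\max_iP(|\xi_{ni}|>\varepsilon)\to0$, since its limit is continuous in $t$. Moreover
\[
\sum_i(E\chi(\xi_{ni}))^2\le2\sum_iE[\xi_{ni}^2;|\xi_{ni}|\le\varepsilon]
+2\sum_iP(|\xi_{ni}|>\varepsilon)^2 .
\]
So under (\ref{s2}) the left side tends to zero, and (\ref{j2}) follows from (\ref{s1}) and
(\ref{s2}).

(2) We use the three-variable argument of Kotlarski (1967). Put $t_0=0$. For $j=1,2,3$, let
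$W_{nj}$ and $W_j$ be the increments of $S_n$ and $L$ over $(t_{j-1},t_j]$. The $W_j$ are a.s.\
nonzero. Hence $P(W_{nj}=0)\to0$ and
\begin{equation}\label{ratios}
(W_{n1},W_{n2})/|W_{n3}|\dto(W_1,W_2)/|W_3| .
\end{equation}
Thus $\log|W_{n1}|-\log|W_{n3}|$ is tight. By independence, $\log|W_{n1}|$ is tight after
centering at its median. Define $d_n$, for large $n$, by $Ee^{-|W_{n1}|/d_n}=Ee^{-|W_1|}$. Then
$\log d_n$ stays within a bounded distance of that median. By (\ref{ratios}), all three
sequences $\log|W_{nj}/d_n|$ are tight.

Let $(\tilde W_j)_{j\le3}$ be a subsequential limit of $(W_{nj}/d_n)_{j\le3}$. Its components
are independent and nonzero. Put $m_j(\zeta)=E|W_j|^{\ii\zeta}$ and
$\tilde m_j(\zeta)=E|\tilde W_j|^{\ii\zeta}$. By (\ref{ratios}), the functions
$\rho_j=\tilde m_j/m_j$ satisfy
\[
\rho_1(\zeta)\rho_2(\zeta')\rho_3(-\zeta-\zeta')=1
\]
near the origin. Setting each variable equal to zero in turn reduces this to Cauchy's equation.
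So $\rho_j(\zeta)=e^{\ii c\zeta}$ near $0$, with the same real $c$ for all $j$.

A non-degenerate stable law has a bounded density and a finite moment of some positive order.
Hence $\log|W_j|$ has a finite exponential moment on both sides, and its law is determined by
its characteristic function near $0$. It follows that $|\tilde W_j|\deq e^c|W_j|$, and the
choice of $d_n$ forces $c=0$. By (\ref{ratios}) again,
\[
E\big[{\rm sgn}(\tilde W_1)|\tilde W_1|^{\ii\zeta}\big]\,m_3(-\zeta)
=E\big[{\rm sgn}(W_1)|W_1|^{\ii\zeta}\big]\,m_3(-\zeta).
\]
The function $m_3$ is analytic, so its zeros are isolated and it can be cancelled. Therefore
$\tilde W_1\deq W_1$.

We have shown that $S_n(t_1)/d_n\dto L(t_1)$. Since the rows are i.i.d., this gives
$S_n(1)/d_n\dto L(1)$, and Theorem \ref{converse} applies.
\end{proof}

\begin{thebibliography}{99}

\bibitem{CG} Chistyakov, G. P. and G\"otze, F. (2004) Limit distributions of Studentized means.
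{\it Ann. Probab.} {\bf 32}, 28--77.

\bibitem{CH} Cs\"org\H{o}, M. and Hu, Z. (2012) Weak convergence of self-normalized partial sums
processes. arXiv:1204.2074.

\bibitem{CSW} Cs\"org\H{o}, M., Szyszkowicz, B. and Wang, Q. (2003) Donsker's theorem for
self-normalized partial sums processes. {\it Ann. Probab.} {\bf 31}, 1228--1240.

\bibitem{Da} Darling, D. A. (1952) The influence of the maximum term in the addition of
independent random variables. {\it Trans. Amer. Math. Soc.} {\bf 73}, 95--107.

\bibitem{Fe} Feller, W. (1971) {\it An Introduction to Probability Theory and Its Applications},
Vol. 2, 2nd ed. Wiley, New York.

\bibitem{GGM} Gin\'e, E., G\"otze, F. and Mason, D. M. (1997) When is the Student $t$-statistic
asymptotically standard normal? {\it Ann. Probab.} {\bf 25}, 1514--1531.

\bibitem{GK} Gnedenko, B. V. and Kolmogorov, A. N. (1968) {\it Limit Distributions for Sums of
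Independent Random Variables}. Addison-Wesley.

\bibitem{JS} Jacod, J. and Shiryaev, A. N. (2003) {\it Limit Theorems for Stochastic Processes},
2nd ed. Springer, Berlin.

\bibitem{JLP} James, L. F., Lijoi, A. and Pr\"unster, I. (2009) Posterior analysis for
normalized random measures with independent increments. {\it Scand. J. Statist.} {\bf 36},
76--97.

\bibitem{Ka} Kallenberg, O. (2002) {\it Foundations of Modern Probability}, 2nd ed. Springer,
New York.

\bibitem{KM} Kevei, P. and Mason, D. M. (2012) The asymptotic distribution of randomly weighted
sums and self-normalized sums. {\it Electron. J. Probab.} {\bf 17}, no. 46, 1--21.

\bibitem{Ko} Kotlarski, I. (1967) On characterizing the gamma and the normal distribution.
{\it Pacific J. Math.} {\bf 20}, 69--76.

\bibitem{Kr1} Krizmani\'c, D. (2024) A functional limit theorem for self-normalized partial sum
processes in the $M_1$ topology. arXiv:2411.18236.

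\bibitem{Kr2} Krizmani\'c, D. (2026) A functional limit theorem for self-normalized linear
processes with random coefficients and i.i.d.\ heavy-tailed innovations. arXiv:2605.08983.

\bibitem{LP} Last, G. and Penrose, M. (2018) {\it Lectures on the Poisson Process}. Cambridge
University Press.

\bibitem{LLSSX} Li, X., Liu, S.-H., Shao, Q.-M., Shi, H. and Xu, J.-Y. (2026) Necessary and
sufficient conditions for the self-normalized central limit theorem for independent triangular
arrays. arXiv:2611.08137.

\bibitem{LMRS} Logan, B. F., Mallows, C. L., Rice, S. O. and Shepp, L. A. (1973) Limit
distributions of self-normalized sums. {\it Ann. Probab.} {\bf 1}, 788--809.

\bibitem{Ma} Mason, D. M. (2005) The asymptotic distribution of self-normalized triangular
arrays. {\it J. Theoret. Probab.} {\bf 18}, 853--870.

\bibitem{MMW} Matsui, M., Mikosch, T. and Wintenberger, O. (2023) Self-normalized partial sums
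of heavy-tailed time series. arXiv:2303.17221.

\bibitem{Pa} Pavlenkov, V. (2026) Subsequential version of Breiman's conjecture.
arXiv:2610.29551.

\end{thebibliography}
\end{document}
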